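# Exact Posteriors Do Not Give Few-Step Sampling: A Polynomial Lower Bound for All Corrected Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a sampler for a discrete flow model (DFM) is usually split into an estimation error and a discretization error. Corrected samplers shrink the second part. This raises the question of whether a perfect network, with a good enough correction, could sample any distribution in a few steps. We prove that it cannot. For sequences of length $D$, every sampler that makes polynomially many calls to the *exact* posterior needs $\Omega(D^{1/3}/\log D)$ sequential rounds in the worst case, already for a binary vocabulary. With fewer rounds, its output differs from typical data in a constant fraction of the tokens. The bound holds for every source distribution and every coordinate-wise probability path. For mixture paths it persists when each call also returns exact likelihoods and exact average transition rates over all time intervals. Earlier lower bounds against all samplers, for the uniform source or for Gaussian noise, require an adversarially inaccurate network. Our theorem also gives, to our knowledge, the first polynomial lower bound for Gaussian diffusion sampling with exact scores.

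## 1. Introduction

Discrete flow models (Campbell et al., 2024; Gat et al., 2024; Shaul et al., 2025) generate a sequence by simulating a continuous-time Markov chain whose rates are computed from a posterior network. Tau-leaping and the Euler sampler hold both the time and the state fixed between network calls. Wan et al. (2026) prove a one-step lower bound for the Euler sampler that exhibits these two errors, and they design a time-corrected and a location-corrected sampler to reduce them. Their guarantees need at least order $D$ steps. They leave open the few-step regime, and they suggest learning the average transition rate at a fixed state in order to remove the remaining time error.

Behind this program lies a basic question. Suppose that the estimation error is zero and that time correction is perfect. Can some sampler then generate any distribution in polylogarithmically many steps?

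Apart from the masked source, existing lower bounds do not answer this question. Some concern one particular sampler (Wan et al., 2026; Dmitriev et al., 2026). Those that apply to every sampler let an adversary corrupt the network (Xun and Price, 2026; Chen and Wang, 2026; Kou and Wang, 2026; Wang and Zhang, 2026). Their arguments depend on this corruption. With a uniform source, for example, the exact posterior near time $1$ points to the closest word of a hidden codebook, so the adversary has to erase it. Exact answers can also be differenced and extrapolated to expose arbitrarily small signals. Wang and Zhang (2026) end their paper by asking whether the barrier survives when the scores are known to be exact.

In this paper, we show that a polynomial barrier does survive. Since we may not perturb the network, we perturb the data distribution. We add a random *dither* of vanishing total mass, built so that no adaptive combination of exact answers can cancel it.

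**Contribution.**

1. We prove an $\Omega(D^{1/3}/\log D)$ lower bound on the number of rounds, and hence of calls, for every sampler with polynomially many exact posterior evaluations. It covers all coordinate-wise paths at once.
2. We deduce that the location error is the essential one. Even with the entire time curve of the rates at each visited state, polynomially many rounds of location correction are needed.
3. We obtain the same lower bound for Gaussian diffusion with exact scores.

The exponent $1/3$ does not match the best known upper bound, whose exponent is $1/2$. All proofs are in the Appendix.

## 2. Discrete Flow Models and Exact-Posterior Samplers

This section recalls the models and defines the class of samplers to which the lower bound applies.

### 2.1 Discrete Flow Models

Let $p_1$ be a data distribution on $\mathcal S^D$, where $|\mathcal S|\ge2$. A *coordinate-wise path* has the form
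$$p_{t|1}(x|x_1)=\prod_{d=1}^D p^d_{t|1}(x^d|x_1^d).$$
The noisy tokens may lie outside $\mathcal S$, and the factors may be densities. The main example is the *mixture path* with source $p_0$ and schedule $\kappa_t$:
$$p^d_{t|1}(x^d|x_1^d)=(1-\kappa_t)\,p_0^d(x^d)+\kappa_t\,\mathbb 1(x^d=x_1^d).$$
Metric-induced paths and Gaussian noising are also coordinate-wise. We write $p_t$ for the law of the noisy sequence and $p^d_{1|t}(\cdot|x)$ for the posterior of the $d$-th data token. For any choice of conditional rates, the oracle transition rate is
$$Q^d_t(x,z^d)=\sum_{x_1^d}Q_t^d(x^d,z^d|x_1^d)\,p^d_{1|t}(x_1^d|x).$$

### 2.2 Exact-Posterior Samplers

Every posterior probability is a ratio of expectations of product functions. We give the sampler direct access to such expectations.

**Definition 1 ($(T,n)$-sampler).** A *product test* is a function $\phi(x_1)=\prod_d\phi^d(x_1^d)$ with arbitrary $\phi^d:\mathcal S\to\mathbb R$. A *$(T,n)$-sampler* is a randomized algorithm that runs for $T\ge1$ rounds. In each round it chooses a list of product tests, depending on its random seed and on all earlier answers, and it receives their exact expectations under $p_1$. It uses at most $n$ tests in total and then outputs a sequence $Y$. Its computation is otherwise unrestricted.

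**Proposition 1 (Cost of a network call).** Each of the following can be computed exactly in one round.

1. For any coordinate-wise path and any $(t,x)$: the likelihood $p_t(x)$ and all posteriors $p^d_{1|t}(\cdot|x)$, with $D|\mathcal S|$ tests.
2. In the same setting: the joint posteriors of all groups of $\ell$ tokens, with $(D|\mathcal S|)^\ell$ tests.
3. For any mixture path and any $x$: the functions $t\mapsto p_t(x)$ and $t\mapsto p^d_{1|t}(\cdot|x)$ on the whole time interval, with $(D+1)D|\mathcal S|$ tests.

**Remark 1 (Scope).** Definition 1 covers uniformization, tau-leaping, high-order solvers, multistage location correction, remasking, predictor–corrector methods and speculative sampling. It also allows per-token times and changes of source during a run. By part 3, it covers the average rates $\frac1{t'-t}\int_t^{t'}Q_s(x,z)\,ds$ proposed by Wan et al. (2026), and therefore exact exit times. It does not cover a distilled network that has learned the finite-time transition kernel itself.

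## 3. Non-Asymptotic Lower Bound

In this section, we state the main theorem and its consequences. We write $d^H$ for the Hamming distance.

**Theorem 1 (Exact-posterior lower bound).** There are absolute constants $c,D_0>0$ with the following property. Let $D\ge D_0$, $|\mathcal S|\ge2$, $n\ge D$, and
$$1\le T\le c\left(\frac{D}{\log n\,\log^2D}\right)^{1/3}.\tag{1}$$
For every $(T,n)$-sampler there are a data distribution $p_1$ with full support and a set $\mathcal A\subset\mathcal S^D$ such that
$$p_1(\mathcal A)\ge0.99,\qquad \mathbb P\big(d^H(Y,\mathcal A)\le D/12\big)\le0.01 .$$

In particular, the total variation error is at least $0.98$, and the Wasserstein error in Hamming distance is at least $0.08D$. The Hamming margin lets us handle early stopping.

**Corollary 1 (Corrected samplers).** Consider a mixture path with any source, stopped at a time $1-\delta$ with $\kappa_{1-\delta}\ge0.95$. Suppose a sampler visits at most $N$ states in $T$ rounds and receives, at each state, the exact posterior and likelihood for all times. If its output law $\hat p$ satisfies $\mathrm{TV}(p_{1-\delta},\hat p)\le0.9$ for every data distribution, then
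$$T=\Omega\left(\Big(\frac{D}{\log(ND|\mathcal S|)\,\log^2D}\Big)^{1/3}\right).$$

For $N$ and $|\mathcal S|$ polynomial in $D$, this is $\Omega(D^{1/3}/\log D)$. The bound stays polynomial even when $N=\exp(D^{0.99})$. By Proposition 1(2), it also stays polynomial when the network outputs exact joint posteriors of all groups of $D^{0.99}$ tokens.

**Corollary 2 (Gaussian diffusion).** Fix $0<\tau\le1/2$, and consider the targets $p_1*\mathcal N(0,\tau^2I)$ with $p_1$ supported on $\{\pm1\}^D$. An algorithm that samples all of them to total variation $0.9$ using polynomially many exact score evaluations, at arbitrary points and noise levels, needs $\Omega(D^{1/3}/\log D)$ rounds.

**Table 1.** Lower bounds against all samplers, up to logarithmic factors.

| Noise | Network | Lower bound | Reference |
|---|---|---|---|
| Masked | exact | $D^{1/3}$ rounds | Anari et al. (2024) |
| Uniform | adversarially inexact | $D^{1/2}$ calls | Chen and Wang (2026) |
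| Gaussian | adversarially inexact | $D^{1/2}$ calls | Xun and Price (2026) |
| Every coordinate-wise path | exact | $D^{1/3}$ rounds | Theorem 1 |

**Remark 2 (Role of the product form).** Some restriction on the tests is necessary. Sketches for $\ell_1$-sampling draw an approximate sample from any $p_1$ using polynomially many general linear measurements, all made in one round (Jowhari et al., 2011). Theorem 1 is therefore a consequence of coordinate-wise noising.

## 4. The Hard Distribution

In this section, we construct a random data distribution that does not depend on the sampler. We then state the two estimates that control a single round.

### 4.1 Construction

Identify two symbols of $\mathcal S$ with $\pm1$. On any cube, $u$ denotes the uniform probability measure. For a signed measure $\mu$, we write $\mu(F)=\sum_a\mu(a)F(a)$. Set
$$m=2T,\quad k=\lfloor D/m\rfloor,\quad G=\frac{k}{80m},\quad r_l=10\,l,\quad w=n^{-4},\quad \alpha=n^{-6}.$$
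We work on the first $mk$ coordinates.

**Hidden codebooks.** Split these coordinates uniformly at random into ordered blocks $B_1,\dots,B_m$ of size $k$. Put $U_l=B_l\cup\dots\cup B_m$, which consists of $b_l=m-l+1$ blocks. Let $C_l$ be a list of $\lceil e^{r_lG}\rceil$ independent uniform words in $\{\pm1\}^{B_l}$, and let $\gamma_l$ be its empirical measure. Write $\gamma_{<l}=\gamma_1\otimes\dots\otimes\gamma_{l-1}$, and define $\gamma_{\le l}$ likewise.

Hidden blocks with increasing thresholds go back to Karp et al. (1988), and Anari et al. (2024) use them for sampling. A test that does not know the remaining blocks carries about the same amount of information on each of them. If this amount is large, the test misses the first unknown codebook. If it is small, all later codebooks look uniform. Either way, a round should reveal only one block.

For general product tests these statements are only approximate, and an exact oracle reveals the error. The dither is there to hide it.

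**Dither.** For $l\le m$, integers $0\le r\le r_l$ and $a\in\{\pm1\}^{U_l}$, draw independent $\omega_{l,r}(a)\sim\mathcal U([0,1])$ and $g_{l,r}(a)\sim\mathcal N(0,1)$. Define
$$\sigma_{l,r}(a)=n^2\min\Big\{\frac{u(a)}{\omega_{l,r}(a)},\,e^{-b_lrG}\Big\},\qquad
\nu_l(a)=\alpha\sum_{r=0}^{r_l}w^{r_l-r}\,\sigma_{l,r}(a)\,\big(D+g_{l,r}(a)\big).\tag{2}$$
The scaling by $1/\omega$ is borrowed from precision sampling and $\ell_1$ subspace embeddings (Andoni et al., 2011; Woodruff and Zhang, 2013). Because of the cap, layer $r$ fluctuates appreciably only on tests that carry about $rG$ nats per block or more. The weights $w^{r_l-r}$ keep the later dithers from exposing the later blocks.

The unnormalized data distribution is
$$P=\gamma_{\le m}+\sum_{l=1}^m\gamma_{<l}\otimes\nu_l .\tag{3}$$
With probability $1-o(1)$, it is a positive measure of mass $1+o(1)$.

### 4.2 One-Round Analysis

By symmetry, the mean of $\nu_l$ given the blocks is $c_lu$ for a constant $c_l$. Put $z_l=1+\sum_{i\ge l}c_i$, with $z_{m+1}=1$. Averaging out everything after stage $j$ gives
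$$P_j=z_{j+1}\,\gamma_{\le j}\otimes u+\sum_{l\le j}\gamma_{<l}\otimes\nu_l .$$
We have $P_m=P$. Summing the differences $P_l-P_{l-1}$ shows that $P-P_j=\gamma_{<j}\otimes s_j$, where
$$s_j=\sum_{l=j+1}^m\gamma_j\otimes\dots\otimes\gamma_{l-1}\otimes\Big[z_{l+1}(\gamma_l-u)\otimes u+(\nu_l-c_lu)\Big].\tag{4}$$
The signed measure $s_j$ on $\{\pm1\}^{U_j}$ contains everything that round $j$ could leak about later stages. We compare it with the dither $\nu_j$ using the norm
$$\|\psi\|_{(j)}=\max_{r\in\{0,\dots,r_j\}}\ w^{r_j-r}\max_{E:\ u(E)\le e^{-b_jrG}}u\big(|\psi|\mathbb 1_E\big).\tag{5}$$

Let $\mathcal F_j$ be generated by the sampler's seed and $(B_l,C_l,\omega_l,g_l)_{l\le j}$. In the next two propositions, the parameters are as in Theorem 1, $1\le j\le T$, and probabilities are conditional on $\mathcal F_{j-1}$. The space $V$ is $\mathcal F_{j-1}$-measurable and is spanned by at most $n$ product functions on $\{\pm1\}^{U_j}$.

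**Proposition 2 (The leak is small).** With probability at least $1-1/n$,
$$|s_j(\psi)|\le n^{-7}\|\psi\|_{(j)}\quad\text{for all }\psi\in V.$$

The Gaussian part of $\nu_j(\psi)$ is $\alpha\langle g_j,L_j\psi\rangle$, where $(L_j\psi)_{r,a}=w^{r_j-r}\sigma_{j,r}(a)\psi(a)$.

**Proposition 3 (The dither cannot be cancelled).** With probability at least $1-2/n$,
$$\|L_j\psi\|_2\ge\|\psi\|_{(j)}\quad\text{for all }\psi\in V.$$

Together these say that, on every linear combination of the tests, the leak is at most $1/n$ times the standard deviation of the dither. Control of the whole span is what rules out differencing and extrapolation.

## 5. Related Work

**Samplers for discrete flows.** Tau-leaping for discrete diffusion was introduced by Campbell et al. (2022), and high-order variants were studied by Ren et al. (2025). Wan et al. (2026) analyze corrected samplers for arbitrary sources. Dmitriev et al. (2026) prove sharp bounds for tau-leaping. The lower bounds in the last two papers concern the Euler sampler and tau-leaping, respectively.

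**Query lower bounds with inexact networks.** Xun and Price (2026) hide the size of a random codebook to obtain $\tilde\Omega(\sqrt D)$ calls for Gaussian diffusion. Chen and Wang (2026) prove the analogue for uniform diffusion. Wang and Zhang (2026) determine the Gaussian query complexity as a function of the score error; see also arXiv:2612.31494. Kou and Wang (2026) bound the number of parallel rounds. These constructions all replace the true score at some inputs by an uninformative answer. Their bounds can be larger than ours, but they do not apply to a sampler that may trust its network.

**Exact counting oracles.** The closest earlier result is the $\tilde\Omega(D^{1/3})$ round lower bound of Anari et al. (2024). There a query is the probability of a partial assignment, which corresponds to the masked source. Theorem 1 obtains the same exponent for arbitrary real product weights. The new ingredients are the graded dither and the analysis of signed combinations of product functions. Our use of Gaussian noise against adaptive linear measurements is in the spirit of lower bounds for sparse recovery (Price and Woodruff, 2013). In the other direction, Anari et al. (2025) sample in $\tilde O(\sqrt D)$ rounds from exact conditional marginals.

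## 6. Conclusion and Future Work

For coordinate-wise paths, the need for many steps is not caused by estimation error alone. It is not removed by changing the source, by high-order correction, or by averaging the rates over time at a fixed state. A guarantee of polylogarithmically many steps must use structure in the data or a different kind of network.

The result is worst-case and asymptotic. The hard distribution has an exponentially long description, and the constants give no useful bound at current sequence lengths. With exact posteriors, the optimal exponent for the number of rounds lies in $[1/3,1/2]$, and we do not know its value. It is also open whether counting calls instead of rounds raises the lower bound to $\sqrt D$ for uniform or Gaussian noise.

## References

- Anari, N., Gao, R., and Rubinstein, A. Parallel sampling via counting. STOC, 2024.
- Anari, N., et al. Parallel sampling via autospeculation. Preprint, 2025.
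- Andoni, A., Krauthgamer, R., and Onak, K. Streaming algorithms via precision sampling. FOCS, 2011.
- Campbell, A., et al. A continuous time framework for discrete denoising models. NeurIPS, 2022.
- Campbell, A., et al. Generative flows on discrete state-spaces. ICML, 2024.
- Chen, S. and Wang, L. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
- Dmitriev, D., Huang, Z., and Wei, Y. Efficient sampling with discrete diffusion models: Sharp and adaptive guarantees. arXiv:2602.15008, 2026.
- Gat, I., et al. Discrete flow matching. NeurIPS, 2024.
- Jowhari, H., Sağlam, M., and Tardos, G. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. PODS, 2011.
- Karp, R., Upfal, E., and Wigderson, A. The complexity of parallel search. JCSS, 1988.
- Kou, Y. and Wang, Y. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
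- Price, E. and Woodruff, D. Lower bounds for adaptive sparse recovery. SODA, 2013.
- Ren, Y., et al. Fast solvers for discrete diffusion models: Theory and applications of high-order algorithms. 2025.
- Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
- Shaul, N., et al. Flow matching with general discrete paths: A kinetic-optimal perspective. ICLR, 2025.
- Wan, Z., Ouyang, Y., Xie, L., Zha, H., Fang, F., and Cheng, G. Corrected samplers for discrete flow models. ICML, 2026. arXiv:2601.22519.
- Wang, S. and Zhang, X. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
- Woodruff, D. and Zhang, Q. Subspace embeddings and $\ell_p$-regression using exponential random variables. COLT, 2013.
- Xun, Z. and Price, E. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

# Appendix

Appendix A fixes notation and Appendix B contains three lemmas. Appendix C proves the one-round estimates, and Appendix D proves the remaining results.

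## A. Notation

Logarithms are natural. For a function on a cube, $\|\psi\|_1=u(|\psi|)$. For the array $L_j\psi$, the norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the usual unweighted ones. Taking $r=0$ in (5) gives
$$\|\psi\|_1\le n^{40m}\|\psi\|_{(j)}.\tag{6}$$

For $c$ small and $D_0$ large, condition (1) implies $k\ge102400\,m^2\log n\log^2(2k)$. It follows that
$$G^2\ge16k\log n\log^2(2k),\qquad G\ge1000\,m\log n,\qquad m\le n^{1/3}/10.\tag{7}$$

For $0<x\le y$ and $\omega$ uniform, $\mathbb E\min\{x/\omega,y\}=x(1+\log(y/x))$. Since $rG\le k/8$, this applies to (2) and yields
$$\mathbb E\,\sigma_{l,r}(a)\le n^3u(a),\qquad \mathbb E\,\sigma_{l,r}(a)^2\le n^5e^{-b_lrG}u(a).\tag{8}$$
Hence $\mathbb E\sum_a|\nu_l(a)|\le4n^{-2}$ and $1\le z_l\le2$.

We use two standard facts about a normed space of dimension at most $n$.

- It has an *Auerbach basis*: a basis of unit vectors in which every unit vector has coefficients in $[-1,1]$.
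- For $0<\epsilon\le1$, its unit sphere contains an $\epsilon$-net with at most $(3/\epsilon)^n$ points.

## B. Auxiliary Lemmas

**Lemma 1 (Dependence across a cut).** Let $\psi\ne0$ be a sum of at most $n$ product functions on $\{\pm1\}^U$. Let $\rho$ be the law with density $f=|\psi|/\|\psi\|_1$ with respect to $u$, and let $f_A$ be its marginal density on $A\subset U$. For disjoint $A,A'\subset U$,
$$\mathbb E_\rho\Big[\frac{f_{A\cup A'}}{f_Af_{A'}}\Big]\le n .$$

*Proof.* The left side equals $\sum_{y,z}\rho(y,z)^2/(\rho(y)\rho(z))$, where $y\in\{\pm1\}^A$ and $z\in\{\pm1\}^{A'}$ range over points of positive marginal mass.

Suppose first that $A'=U\setminus A$. Consider the matrix
$$M(y,z)=\frac{\psi(y,z)\,u(y,z)}{\|\psi\|_1\sqrt{\rho(y)\rho(z)}}.$$
It has rank at most $n$, and $|M(y,z)|=\rho(y,z)/\sqrt{\rho(y)\rho(z)}$. By Cauchy–Schwarz under $\rho$, we have $|v^\top Mv'|\le\|v\|_2\|v'\|_2$ for all vectors $v,v'$. All singular values are therefore at most $1$, so the squared Frobenius norm is at most $n$. This is the claim.

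For a smaller $A'$, marginalizing merges columns. This cannot increase the sum, because $(\sum_z\rho(y,z))^2/\sum_z\rho(z)\le\sum_z\rho(y,z)^2/\rho(z)$ for any group of columns. ∎

**Lemma 2 (Random blocks).** Let $B$ be a uniform $k$-subset of a finite set. Suppose that $F(B)$ changes by at most $\beta$ when one element of $B$ is exchanged. Then for all real $\theta$,
$$\mathbb E\,e^{\theta(F(B)-\mathbb EF(B))}\le e^{\theta^2k\beta^2/2}.$$

*Proof.* Reveal the elements of $B$ in random order. Two choices of the next element can be coupled by a transposition, so that the final sets differ by at most one exchange. The Doob martingale thus has $k$ increments, each bounded by $\beta$. Apply Hoeffding's lemma to each increment. ∎

**Lemma 3 (Adaptive Gaussian measurements).** A deterministic procedure makes at most $n$ adaptive linear measurements of a vector $v$. Let $Z(v)$ be its transcript and $W(v)$ the span of its measurement vectors. Let $g$ be standard Gaussian, $h$ a fixed vector and $\eta>0$. Then
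$$\mathrm{TV}\big(Z(g+h),Z(g)\big)\le\eta+\mathbb P\big(\|\mathrm{proj}_{W(g+h)}h\|_2>\eta\big).$$

*Proof.* By Gram–Schmidt, we may assume that the measurement vectors $e_1,e_2,\dots$ are orthonormal. Halt the procedure just before the first measurement that would make $\sum_i\langle e_i,h\rangle^2$ exceed $\eta^2$.

Given the past, the next answer is $\mathcal N(\langle e_i,h\rangle,1)$ on input $g+h$ and $\mathcal N(0,1)$ on input $g$. By the chain rule, the two halted transcripts have KL divergence at most $\eta^2/2$. By Pinsker's inequality, they can be coupled to agree with probability at least $1-\eta$. If they agree and the run on $g+h$ was not halted, then the full transcripts agree. ∎

## C. Proof of the One-Round Estimates

### C.1 Proof of Proposition 2

We bound $s_j(\psi)$ for one fixed nonzero $\psi\in V$ and then pass to all of $V$. Write $U=U_j$ and $b=b_j$. Given $\mathcal F_{j-1}$, the blocks $B_j,\dots,B_m$ form a uniform ordered partition of $U$.

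**Step 1. The blocks carry nearly equal information.** Let $f$ and $\rho$ be as in Lemma 1. Let $\tilde f$ be the density obtained from $\rho$ by flipping each coordinate independently with probability $1/(2k)$. For $|B|=k$,
$$\tilde f_B\ge(1-\tfrac1{2k})^kf_B\ge f_B/2.\tag{9}$$

Under $\tilde f$, every one-coordinate conditional probability is at least $1/(2k)$. Hence $\tilde f_{A\cup\{d\}}/\tilde f_A\in[1/k,2]$ for all $A$ and $d$. For a fixed point $a$, exchanging one element of $B$ therefore changes $\log\tilde f_B(a)$ by at most $\log(2k)$.

Define
$$X_i(a)=G^{-1}\log\tilde f_{B_i}(a),\qquad\lambda(a)=\mathbb E\,X_j(a),\qquad\Delta(a)=\max_{j\le i\le m}|X_i(a)-\lambda(a)|.$$
Each $X_i(a)$ has mean $\lambda(a)$. Apply Lemma 2 to $\log\tilde f_{B_i}(a)$ with $\theta=\pm8\log n/G$, use (7), and sum over $i$ and the two signs. For every $a$, this gives
$$\mathbb E\,w^{-2\Delta(a)}\le2m\,n^2\le w^{-1}.\tag{10}$$

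For each partition, $\prod_i\tilde f_{B_i}$ is a density. By Jensen's inequality, $u(e^{bG\lambda})\le\mathbb E\,u(\prod_i\tilde f_{B_i})=1$. Thus $u(\lambda\ge r)\le e^{-brG}$.

Put $\lambda'=\min\{\lambda,r_j\}$, and split the cube according to the value $r=\max\{0,\lfloor\lambda'\rfloor\}$. The part with value $r$ has $u$-measure at most $e^{-brG}$, and on it $w^{r_j-\lambda'}\le w^{r_j-r-1}$. By (5),
$$u\big(|\psi|\,w^{r_j-\lambda'}\big)\le(r_j+1)\,w^{-1}\|\psi\|_{(j)}.\tag{11}$$

**Step 2. Decomposing the leak.** By (2) and (4), $s_j$ is a sum of at most $11m^2$ terms of the form
$$w^{r_l-r}\,\pi\otimes\zeta,\qquad l>j,\quad0\le r\le r_l .$$
Here $\zeta$ is a signed measure on $\{\pm1\}^A$, where $A$ is a union of $b'\ge1$ blocks other than $B_j$, and $\pi$ is a probability measure on $\{\pm1\}^{U\setminus A}$. There are two kinds of terms.

- *Codebook terms:* $A=B_l$, $r=r_l$, $\zeta=z_{l+1}(\gamma_l-u)$, and $\pi=\gamma_j\otimes\dots\otimes\gamma_{l-1}\otimes u$.
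- *Dither terms:* $A=U_l$, $\zeta(a)$ is $\alpha\sigma_{l,r}(a)(D+g_{l,r}(a))$ minus its mean, and $\pi=\gamma_j\otimes\dots\otimes\gamma_{l-1}$.

Given the partition, $\pi$ and $\zeta$ are independent, $\mathbb E\pi=u$, and for every fixed function $F$,
$$\mathbb E|\zeta(a)|\le4u(a),\qquad\mathbb E\,\zeta(F)^2\le4e^{-b'rG}u(F^2).\tag{12}$$
For codebook terms, this follows from $z_{l+1}\le2$ and the variance of an empirical mean. For dither terms, it follows from (8), $\alpha=n^{-6}$ and independence across $a$.

**Step 3. Bounding one term.** Start from $U\setminus A$ and add the blocks of $A$ one at a time. When a block $B$ is added to a set $A'$, Lemma 1 and Markov's inequality give $f_{A'\cup B}\le\frac12e^Gf_{A'}f_B$ outside a set of $\rho$-mass $2ne^{-G}$. Together with (9), this shows that
$$f\le e^{b'G}f_{U\setminus A}\prod_{B_i\subset A}\tilde f_{B_i}\tag{13}$$
outside a set of $\rho$-mass at most $2mne^{-G}$.

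Split the cube into four regions, each determined by the partition:

- $R_1$ consists of the points with $X_j>r_j+1$.
- $R_2$ consists of the remaining points with $X_i>r-3$ for some $B_i\subset A$.
- $R_3$ consists of the remaining points at which (13) fails.
- $R_4$ consists of all other points.

*Region $R_1$.* Let $H$ be the event that some word of $C_j$ has $\tilde f_{B_j}>e^{(r_j+1)G}$. By Markov's inequality and a union bound, $\mathbb P(H)\le2e^{-G}$. Outside $H$, the region $R_1$ contributes nothing to any term.

*Region $R_2$.* On this region, $r-\lambda\le3+\Delta$ and $\lambda\le r_j+1+\Delta$. Hence $r-\lambda'\le4+2\Delta$. Since $r_l\ge r_j+10$, we get
$$w^{r_l-r}\mathbb 1_{R_2}\le w^{6-2\Delta}\,w^{r_j-\lambda'}.$$
Average over $(\pi,\zeta)$ using (12), then over the partition using (10), and finally apply (11):
$$w^{r_l-r}\,\mathbb E\big|(\pi\otimes\zeta)(\psi\mathbb 1_{R_2})\big|\le4w^5\,u\big(|\psi|w^{r_j-\lambda'}\big)\le4(r_j+1)\,w^4\|\psi\|_{(j)}.$$

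*Region $R_3$.* By the first bound in (12),
$$\mathbb E\big|(\pi\otimes\zeta)(\psi\mathbb 1_{R_3})\big|\le8mne^{-G}\|\psi\|_1 .$$

*Region $R_4$.* Let $\Gamma$ be the function on $\{\pm1\}^A$ obtained by integrating $\psi\mathbb 1_{R_4}$ against $\pi$. By (13),
$$|\Gamma|\le\|\psi\|_1\,\pi(f_{U\setminus A})\,e^{b'G}\prod_{B_i\subset A}\tilde f_{B_i}\,\mathbb 1\big(\tilde f_{B_i}\le e^{(r-3)G}\big).$$
Each $\tilde f_{B_i}$ is a density, so $u(\Gamma^2)\le\|\psi\|_1^2\,\pi(f_{U\setminus A})^2e^{b'(r-1)G}$. Apply the second bound in (12) conditionally on $\pi$ and the partition, and use $\mathbb E\,\pi(f_{U\setminus A})=1$. This gives
$$\mathbb E|\zeta(\Gamma)|\le2e^{-G/2}\|\psi\|_1 .$$

By (6) and (7), the bounds for $R_3$ and $R_4$ sum to at most $w^4\|\psi\|_{(j)}$. Summing over all terms,
$$\mathbb E\big[|s_j(\psi)|\,\mathbb 1_{H^c}\big]\le11m^2(40m+5)\,w^4\|\psi\|_{(j)}\le n^{-15}\|\psi\|_{(j)}.$$

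**Step 4. Passing to the span.** Take an Auerbach basis $(\psi_i)$ of $(V,\|\cdot\|_{(j)})$. By Step 3 and Markov's inequality, $\sum_i|s_j(\psi_i)|\le n^{-7}$ except with probability $2ne^{-G}+n^{-7}\le1/n$. On this event the claimed bound holds for every $\psi\in V$. ∎

### C.2 Proof of Proposition 3

**Step 1. One function.** Let $\|\psi\|_{(j)}=1$, and choose $r$ and $E$ attaining the maximum in (5). Put $q=e^{-b_jrG}$ and $J=w^{r-r_j}$, so that $u(E)\le q$ and $u(|\psi|\mathbb 1_E)=J$. The set $E'=\{a\in E:|\psi(a)|\ge J/(2q)\}$ then satisfies $u(|\psi|\mathbb 1_{E'})\ge J/2$.

For $a\in E'$ we have $n^2q|\psi(a)|\ge2J$. Hence $|(L_j\psi)_{r,a}|\ge2$ whenever
$$\omega_{j,r}(a)\le x_a:=\frac{n^2u(a)|\psi(a)|}{2J}.$$
Since $\sum_{a\in E'}x_a\ge n^2/4$, independence gives $\mathbb P(\|L_j\psi\|_\infty<2)\le e^{-n^2/4}$.

**Step 2. A net.** Bounding the maximum by the sum and using (6) and (8), we get $\mathbb E\|L_j\psi\|_\infty\le2n^{40m+3}\|\psi\|_{(j)}$. Put $\Lambda=2n^{40m+5}$. By an Auerbach basis and Markov's inequality, with probability at least $1-1/n$ we have $\|L_j\psi\|_\infty\le\Lambda\|\psi\|_{(j)}$ on all of $V$.

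Apply Step 1 to a $1/\Lambda$-net of the unit sphere of $V$. The total failure probability is at most $(3\Lambda)^ne^{-n^2/4}$, which is at most $1/n$ by (7) and $n\ge D_0$. On both events, every unit vector satisfies $\|L_j\psi\|_2\ge\|L_j\psi\|_\infty\ge2-1$. ∎

## D. Proof of the Main Results

### D.1 Proof of Proposition 1

For part 1, use the tests $\mathbb 1(x_1^d=z)\,p_{t|1}(x|x_1)$ for all $d$ and $z$. Their expectations are $p_t(x)\,p^d_{1|t}(z|x)$, and summing over $z$ gives $p_t(x)$. For part 2, multiply $p_{t|1}(x|x_1)$ by $\ell$ indicators instead of one. For part 3, each expectation in part 1 is a polynomial of degree at most $D$ in $\kappa_t$, so it is determined by $D+1$ values. ∎

### D.2 Proof of Theorem 1

**Step 0. Reduction to $P$.** When $P$ is a positive measure, define
$$p_1=0.999\,\frac{P}{P(1)}\otimes u+0.001\,\mathcal U(\mathcal S^D),$$
where the factor $u$ covers the $D-mk$ unused coordinates. The expectation of a product test under $p_1$ can be computed from $P(1)$ and one value $P(\phi)$, where $\phi$ is a product function on $\{\pm1\}^{mk}$.

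We may therefore assume that the sampler receives values $P(\phi)$. Counting the constant test replaces $n$ by $n+1$, which affects only $c$. We extend the sampler's rules to all real answers, keeping its bounds $T$ and $n$.

Let $Z_j(\mu)$ be the transcript of the first $j$ rounds when the tests are answered by $\mu$. Let $\mathcal W_j$ consist of the seed, all blocks, all codebooks, all $\omega_l$, and $(g_l)_{l>j}$. We prove by induction that
$$\mathrm{TV}\Big(\big(\mathcal W_j,Z_j(P)\big),\ \big(\mathcal W_j,Z_j(P_j)\big)\Big)\le\frac{4j}{n},\qquad0\le j\le T.\tag{14}$$
The case $j=0$ is trivial. Assume (14) for $j-1$.

**Step 1. A good event.** For a test $\phi$, let $\bar\phi$ be its integral against $\gamma_{<j}$. This is a product function on $\{\pm1\}^{U_j}$. Let $V$ be the span of the functions $\bar\phi$ over all tests of the first $j$ rounds, and define
$$\mathcal G=\Big\{|s_j(\psi)|\le\frac\alpha n\|L_j\psi\|_2\ \text{ for all }\psi\in V\Big\}.$$
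This event is determined by $\mathcal W_{j-1}$ and the transcript of the first $j-1$ rounds.

If that transcript is $Z_{j-1}(P_{j-1})$, then $V$ is $\mathcal F_{j-1}$-measurable. Propositions 2 and 3 then give $\mathbb P(\mathcal G^c)\le3/n$. By the induction hypothesis, in the run on $P$,
$$\mathbb P(\mathcal G^c)\le\frac{3+4(j-1)}n .$$

**Step 2. Absorbing the leak into the dither.** Condition on all randomness except $g_j$. Define an array $h$ by
$$h_{r_j,a}=\frac{s_j(a)}{\alpha\,\sigma_{j,r_j}(a)},\qquad h_{r,a}=0\ \text{ for }r<r_j .$$
It does not depend on $g_j$, and $\alpha\langle h,L_j\psi\rangle=s_j(\psi)$ for every $\psi$. For each test $\phi$ there is thus a number $K(\phi)$, fixed by the conditioning, such that
$$P_j(\phi)=K(\phi)+\alpha\langle g_j,L_j\bar\phi\rangle,\qquad P(\phi)=K(\phi)+\alpha\langle g_j+h,L_j\bar\phi\rangle .$$

The two runs are therefore the same adaptive measurement procedure, applied to $g_j$ and to $g_j+h$. Its measurement vectors span $L_jV$, and $\mathcal G$ says exactly that $\|\mathrm{proj}_{L_jV}h\|_2\le1/n$. Apply Lemma 3 with $\eta=1/n$ and average over the conditioned variables, which include $\mathcal W_j$. The left side of (14) is at most $1/n+\mathbb P(\mathcal G^c)\le4j/n$. This completes the induction.

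**Step 3. The output misses the codebooks.** Let
$$\mathcal A=\{x\in\mathcal S^D:\ x^{B_l}\in C_l\text{ for all }l\le m\}.$$
In the run on $P_T$, given the blocks, $Y$ is independent of $C_{T+1},\dots,C_m$. By Hoeffding's inequality, a uniform word in $\{\pm1\}^k$ is within distance $k/5$ of a fixed sequence with probability at most $e^{-0.18k}$. Each codebook has at most $2e^{k/8}$ words.

So, except with probability $2me^{-0.055k}$, the output is more than $k/5$ away from each of these $T$ codebooks. In that case $d^H(Y,\mathcal A)>Tk/5\ge(D-m)/10\ge D/12$. By (14), in the run on $P$,
$$\mathbb P\big(d^H(Y,\mathcal A)\le D/12\big)\le\frac{4T}n+2me^{-0.055k}=o(1).\tag{15}$$
Here and below, $o(1)$ tends to zero as $D\to\infty$, uniformly over $n$ and $T$ satisfying the hypotheses.

**Step 4. Fixing the distribution.** There are at most $11m^22^D$ Gaussian variables, and each is below $-D$ with probability at most $e^{-D^2/2}$. Hence all $\nu_l$ are nonnegative with probability $1-o(1)$. Their total absolute mass has mean at most $4m/n^2$, so it is at most $0.001$ with probability $1-o(1)$.

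By (15) and Markov's inequality, for all but an $o(1)$ fraction of the instances, the probability over the seed that $d^H(Y,\mathcal A)\le D/12$ is at most $0.01$. Fix an instance with these three properties. Then $P(\mathcal A)\ge1$ and $P(1)\le1.001$, so $p_1(\mathcal A)\ge0.999/1.001>0.99$. ∎

### D.3 Proof of Corollaries 1 and 2

For Corollary 1, Proposition 1(3) turns the algorithm into a $(T,n)$-sampler with $n=N(D+1)D|\mathcal S|$. For Corollary 2, the score at a point $y$ and total noise variance $v$ is $(\mathbb E[X_1\mid y]-y)/v$. By Proposition 1(1), we obtain a $(T,n)$-sampler with $n$ polynomial in $D$. In this case we replace its output by the vector of its signs.

Suppose that (1) holds, and take $p_1$ and $\mathcal A$ from Theorem 1. In both cases, the target sequence is obtained from a draw of $p_1$ by altering each token independently with probability at most $1/20$. By Hoeffding's inequality, it lies within distance $D/12$ of $\mathcal A$ with probability at least $0.99-o(1)$. The output does so with probability at most $0.01$. The total variation distance therefore exceeds $0.9$ for large $D$, so (1) must fail. ∎
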